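# A Hölder-Continuity Barrier for Kolmogorov Superpositions of Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the outer functions in Kolmogorov's superposition theorem cannot in general be made Hölder continuous, with any positive exponent, even for polynomial targets. The inner functions are fixed, continuous and of bounded variation, a class that contains every monotone and every Lipschitz continuous choice. Some monomial has no Hölder outer functions in each of the following cases: *(i)* any system of $2d+1$ terms that represents all continuous functions of $d\ge3$ variables; *(ii)* any system in Lorentz–Sprecher form with fewer than $2^{d-1}$ terms; *(iii)* any system with at most $d^{\ln d/(40\ln\ln d)}$ terms, for large $d$. Almost every plane wave fails in the same way. Consequently, a two-layer Kolmogorov–Arnold network with such a first layer approximates these targets at no polynomial rate in the Lipschitz constant of its second layer. The proof constructs a linear functional that is bounded in every Hölder norm and cancels all superpositions with Hölder outer functions.

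**Keywords:** Kolmogorov superposition theorem; Kolmogorov–Arnold networks; Hölder continuity; approximation rates; width lower bounds.

## 1 Introduction

Kolmogorov (1957) showed that every continuous function on $[0,1]^d$ is computed exactly by a two-layer network,
$$
f(x)=\sum_{q=1}^m g_q\big(y_q(x)\big),\qquad y_q(x)=\sum_{i=1}^d\psi_{q,i}(x_i), \tag{1.1}
$$
of width $m=2d+1$. The *inner functions* $\psi_{q,i}$ are continuous, monotone and independent of $f$. The continuous *outer functions* $g_q$ carry all information about the target. We call the $y_q$ *features*, and call a family of $2d+1$ features that represents every continuous $f$ a *Kolmogorov system*.

To turn (1.1) into an approximation rate, one needs some regularity of the outer functions. Girosi and Poggio (1989) objected that the theorem provides none, and that smooth targets can have very irregular outer functions. Later rates therefore assume the regularity they need. Lai and Shen (2021) obtain polynomial rates for targets with Hölder outer functions, and record as open the characterization of the targets with well-behaved outer functions. The basic question behind this line of work is the following.

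> *Can the inner functions be chosen so that every smooth target has Hölder continuous outer functions?*

Entropy counting does not decide the question, because it leaves room for a small positive exponent. If the inner functions may be discontinuous, the answer is yes (Schmidt-Hieber, 2021).

This paper answers no for every Kolmogorov system in dimension $d\ge3$ whose inner functions have bounded variation. In high dimension the answer remains no at every polynomial width.

The mechanism is cancellation at small scales. After a change of variables, the features are differentiable almost everywhere. At a suitable point, an iterated difference of step $h$ retains one summand of (1.1) and cancels the others, up to increments of their outer functions over distance $o(h)$. In a Hölder norm these errors can be absorbed. The outer functions are then as regular as the target, which counting does rule out.

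### 1.1 Our Contribution and Organization

Section 2 defines an *annihilator*, a functional that vanishes on all superpositions with Hölder outer functions, and derives approximation lower bounds from its existence. We then prove four results.

*(i)* Features that can be separated by their gradients have an annihilator (Theorem 3.1).

*(ii)* For $d\ge3$, every Kolmogorov system has an annihilator (Theorem 4.1).

*(iii)* So does every family of fewer than $2^{d-1}$ features of the Lorentz–Sprecher form $y_q=\sum_i\lambda_i\psi_q(x_i)$ (Theorem 4.2).

*(iv)* So does every family of at most $d^{\ln d/(40\ln\ln d)}$ features, once $d$ is large (Theorem 4.3).

The classical facts that we use are stated in Appendix A.

### 1.2 Related Work

**Exact superpositions.** Lorentz (1962) and Sprecher (1965) simplified the form of (1.1). Fridman (1967) obtained Lipschitz inner functions, and Kahane (1975) derived this by an arc-length change of variables, which we also use. Braun and Griebel (2009) give a constructive proof of Sprecher's version. These constructions all have monotone inner functions. Sternfeld (1985) proved that $2d+1$ terms are necessary. His theorem is an ingredient of Theorem 4.1.

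**Approximation by networks.** Montanelli and Yang (2020), Lai and Shen (2021), and Liu et al. (2025) prove rates under regularity assumptions on the univariate components. Schmidt-Hieber (2021) transfers Hölder continuity from target to outer function by giving up continuity of the inner functions. Song et al. (2025) obtain $C^2$ components by giving up exactness and letting the width grow with the accuracy.

**Obstructions.** The closest earlier result is that of Vitushkin and Henkin (1967): for fixed $C^1$ inner functions, some polynomial is not a superposition. It cannot apply to a Kolmogorov system, which represents every polynomial. We follow their overall strategy, a closedness statement combined with an entropy count, but in a Hölder-type norm and with no continuity of derivatives. Isolating a summand by iterated differences is standard for ridge functions (Buhmann and Pinkus, 1999). Absorbing the linearization error resembles the freezing of coefficients in Schauder estimates.

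| Result | Inner functions | Width | Outer functions | Conclusion |
|---|---|---|---|---|
| Kolmogorov; Fridman | monotone, Lipschitz | $2d+1$ | continuous | all continuous targets |
| Schmidt-Hieber | discontinuous | $1$ | Hölder | all Hölder targets |
| Vitushkin–Henkin | $C^1$ | any | continuous | some polynomial fails |
| **This paper** | continuous, bounded variation | as in (ii)–(iv) | Hölder, any exponent | some monomial fails |

## 2 Features and Annihilators

Throughout, the inner functions are continuous and of bounded variation on $[0,1]$. Distances are measured in the maximum norm. For $0<\beta\le1$, the norm $\|F\|_\beta$ is the sum of $\|F\|_\infty$ and the $\beta$-Hölder constant of $F$. A function is *Hölder* if this norm is finite for some $\beta$. An outer function matters only on a compact interval, and we extend it by constants outside.

We make two normalizations.

**Arc length.** Replace $x_i$ by
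$$
s_i=x_i+\sum_q\operatorname{Var}\big(\psi_{q,i};[0,x_i]\big).
$$
This is a homeomorphism of intervals, and $x_i$ and all $\psi_{q,i}$ are $1$-Lipschitz functions of $s_i$. From now on, derivatives, Lebesgue measure and Hölder norms on the domain refer to $s$. The words *monomial* and *smooth* still refer to $x$. A function that is Hölder in $x$ is Hölder in $s$, with no larger norm. A point is *regular* if each of its coordinates $s_i$ is a point of differentiability of all the $\psi_{q,i}$.

**Stable linear relations.** For each $i$, choose a closed interval $I_i$ of positive length that maximizes the dimension of
$$
\Big\{c\in\mathbb R^m:\ \sum_q c_q\psi_{q,i}\text{ is constant on }I_i\Big\}.
$$
This space does not grow on subintervals of $I_i$. Since the functions are Lipschitz, we obtain:

> **(R)** A linear combination of $\psi_{1,i},\dots,\psi_{m,i}$ that is nonconstant on $I_i$ has nonzero derivative on a set of positive measure in every subinterval of $I_i$.

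We work on these intervals, so "constant" means constant there. For $G\subseteq[d]$, put $I_G=\prod_{i\in G}I_i$ and $y_q^G=\sum_{i\in G}\psi_{q,i}$. We refer to a feature by its index.

**Definition 2.1 (Distance and twins).** Let
$$
D_G(q,r)=\min_{\lambda\ne0}\#\{i\in G:\ \psi_{r,i}-\lambda\psi_{q,i}\text{ is nonconstant}\}.
$$
Features $q,r$ are *twins on $G$* if $D_G(q,r)=0$, that is, if $y_r^G=\lambda y_q^G+\text{const}$ for some $\lambda\neq0$.

Inverting and multiplying the scalars $\lambda$ shows that $D_G$ is a pseudometric.

**Definition 2.2 (Annihilator).** An *annihilator* of a set $Q$ of features on $G$ is a linear functional $\mu$ on the Hölder functions on $I_G$ such that:

1. $|\mu(F)|\le C_\beta\|F\|_\beta$ for every $\beta\in(0,1]$;
2. $\mu(g\circ y_q^G)=0$ for every $q\in Q$ and every Hölder $g$;
3. $\mu$ is nonzero on some monomial.

**Proposition 2.1 (Consequences of an annihilator).** *Suppose all $m$ features have a common annihilator $\mu$ on $[d]$, and let $f$ be Lipschitz with $\mu(f)\ne0$.*

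*(a) **No representation.** The function $f$ has no representation (1.1) with Hölder outer functions.*

*(b) **No polynomial rate.** For every $\kappa>0$ there is $c>0$ such that, for all $L\ge1$ and all $L$-Lipschitz $g_1,\dots,g_m$,*
$$
\Big\|f-\sum_q g_q\circ y_q\Big\|_\infty\ge cL^{-\kappa}. \tag{2.1}
$$

*(c) **Typical targets.** Such $f$ include a monomial, the function $\cos(a\cdot x+b)$ for almost every $(a,b)$, and an open dense subset of $C^r([0,1]^d)$ for every $r\ge1$.*

*Proof.* Part (a) is immediate.

For (b), let $E=f-\sum_q g_q\circ y_q$ and $\delta=\|E\|_\infty$. The Lipschitz constant of $E$ is $O(L)$, so
$$
0<|\mu(f)|=|\mu(E)|\le C'_\beta\big(\delta+\delta^{1-\beta}L^\beta\big).
$$
Take $\beta/(1-\beta)=\kappa$.

For (c), $\mu$ is a nonzero bounded functional on $C^r$, so its kernel is a closed hyperplane. Extend $\mu$ complex-linearly. The power series of $e^{ia\cdot x}$ converges in the Lipschitz norm, so $a\mapsto\mu(e^{ia\cdot x})$ is entire. It has a nonzero Taylor coefficient, and hence vanishes only on a null set of real $a$. Finally, $\mu(\cos(a\cdot x+b))=\operatorname{Re}\big(e^{ib}\mu(e^{ia\cdot x})\big)$. ∎

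**Remark 2.1 (Spline networks).** A continuous spline of fixed degree on $N$ equally spaced knots, with B-spline coefficients at most $N^A$, has Lipschitz constant $O(N^{A+1})$. By (2.1), refining the grid of the second layer cannot achieve error $O(N^{-\gamma})$ for any $\gamma>0$, whatever the value of $A$.

Annihilators on disjoint sets of variables can be combined.

**Proposition 2.2 (Products).** *If $Q_1,Q_2$ have annihilators $\mu_1,\mu_2$ on disjoint sets $G_1,G_2$, then $Q_1\cup Q_2$ has an annihilator on $G_1\cup G_2$.*

*Proof.* Let $F$ be $\beta$-Hölder on $I_{G_1}\times I_{G_2}$. Its mixed difference over $w,w'\in I_{G_1}$ and $v,v'\in I_{G_2}$ is at most $2\|F\|_\beta\min(|w-w'|,|v-v'|)^\beta$. Therefore
$$
\|F(\cdot,v)-F(\cdot,v')\|_{\beta/2}\le C\|F\|_\beta|v-v'|^{\beta/2}.
$$
Thus $\mu(F)=\mu_2\big(v\mapsto\mu_1(F(\cdot,v))\big)$ is well defined and bounded in every Hölder norm. It is nonzero on a product of two monomials.

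If $F=g(y_q^{G_1}+y_q^{G_2})$, then $\mu(F)=\mu_2(\tilde g\circ y_q^{G_2})$, where $\tilde g(t)=\mu_1\big(g(y_q^{G_1}+t)\big)$. The function $\tilde g$ is Hölder by the same estimate. It is zero if $q\in Q_1$, and $\mu_2$ annihilates $\tilde g\circ y_q^{G_2}$ if $q\in Q_2$. ∎

Point evaluation is an annihilator of the empty set of features. An annihilator on $G$ therefore yields one on $[d]$.

## 3 Constructing Annihilators

Fix $G=T\cup\{e\}$ with $T\ne\emptyset$ and $e\notin T$. Write $Z=I_e$, denote points by $(u,z)\in I_T\times Z$, and split each feature as
$$
y_q^G(u,z)=a_q(u)+b_q(z).
$$
We will take differences in $u$, and use $z$ to move through the range of a feature.

The *reduction* of a set $Q$ is obtained by discarding every feature for which $a_q$ or $b_q$ is constant, and then keeping one feature from each class of twins on $G$.

**Definition 3.1 (Separable family).** A feature $q$ is *isolated* in a set $R\ni q$ at a regular point $u$ if $\nabla a_q(u)\ne0$ and no $\nabla a_r(u)$ with $r\in R\setminus\{q\}$ is a nonzero multiple of it. A reduced family is *separable* if every open box in $I_T$ contains:

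- **(S1)** for any two distinct features $q,r$, a regular point where $\nabla a_q$ and $\nabla a_r$ are linearly independent;
- **(S2)** for any nonempty subfamily $R$, a regular point where some feature is isolated in $R$.

**Theorem 3.1 (Existence of an annihilator).** *If the reduction of $Q$ is separable, then $Q$ has an annihilator on $G$.*

The estimate for one outer function will involve the others. To close the system of estimates, we need a domain on which each feature reaches its extreme values while the others do not. The next lemma supplies it.

**Lemma 3.1 (Private maximizers).** *Let $\varphi_1,\dots,\varphi_N$ be continuous on an open box. Suppose that for all $j\ne k$, every nonempty open subset contains points $p,p'$ with $\varphi_j(p)>\varphi_j(p')$ and $\varphi_k(p)<\varphi_k(p')$. Then there are points $p_1,\dots,p_N$ with $\varphi_j(p_j)>\varphi_j(p_k)$ for all $j\ne k$.*

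*Proof.* Induct on $N$, the case $N=1$ being trivial. The inequalities for $p_1,\dots,p_{N-1}$ survive small perturbations, and $\varphi_N$ is nowhere locally constant. We may therefore assume that $\varphi_N$ has a unique maximizer $p_j$ among these points. Choose $p,p'$ close to $p_j$ with $\varphi_j(p)>\varphi_j(p')$ and $\varphi_N(p')>\varphi_N(p)$. Replace $p_j$ by $p$ and put $p_N=p'$. All other required inequalities follow by continuity. ∎

*Proof of Theorem 3.1.* Let the reduction have $n$ features. If $n=0$, a mixed difference over two values of $u$ and two values of $z$ is an annihilator. Assume $n\ge1$.

*Step 1 (ordering the features).* By (S2), the points where some feature is isolated in the whole family are dense. A finite union of nowhere dense sets is nowhere dense, so one fixed feature is isolated on a dense subset of some smaller box. Number it $1$, remove it, and repeat inside that box. This produces a numbering and an open box $W$ such that, for every $q$, the regular points where $q$ is isolated in $\{q,\dots,n\}$ are dense in $W$.

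*Step 2 (choosing the domain).* Write $b_q(Z)=[b_q^-,b_q^+]$. By (R), the level sets of $b_q$ are nowhere dense. So there are an interior point $z_0\in Z$ and $\theta>0$ with
$$
b_q^-+\theta\le b_q(z_0)\le b_q^+-\theta\qquad\text{for all }q.
$$
Choose a closed box $U\subset W$, with nonempty interior, on which every $a_q$ oscillates by less than $\theta/2$.

By (S1) and (R), Lemma 3.1 applies to the $2n$ functions $\pm a_q$ on the interior of $U$. It gives points $\xi_q^\pm$ with
$$
a_r(\xi_r^-)<a_r(\xi_r^+),\qquad a_r(\xi_r^-)<a_r(\xi_q^\pm)<a_r(\xi_r^+)\quad(q\ne r). \tag{3.1}
$$
After a small perturbation, $\xi_q^+$ and $\xi_q^-$ are regular points where $q$ is isolated in $\{q,\dots,n\}$. Define
$$
K_q=[a_q(\xi_q^-)+b_q^-,\ a_q(\xi_q^+)+b_q^+],\qquad
Y=\{(u,z)\in U\times Z:\ y_q^G(u,z)\in K_q\text{ for all }q\}.
$$
The interval $K_q$ is the union of the two overlapping intervals $a_q(\xi_q^\pm)+b_q(Z)$.

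The compact set $Y$ contains $U\times Z_0$ for an interval $Z_0$ around $z_0$. It also contains $\{u_0\}\times Z$, where $u_0=\xi_1^+$. Hence
$$
PF(u,z)=F(u,z)-F(u,z_0)-F(u_0,z)+F(u_0,z_0)
$$
defines an operator on functions on $Y$. It annihilates functions of $u$ alone and functions of $z$ alone.

*Step 3 (cancelling configurations).* Fix $q$ and $\xi\in\{\xi_q^+,\xi_q^-\}$. For $r>q$, the gradient $\nabla a_r(\xi)$ is zero or independent of $\nabla a_q(\xi)$. We can therefore choose vectors $w_1,\dots,w_n$ with
$$
\nabla a_q(\xi)\cdot w_r=1\quad\text{for all }r,\qquad
\nabla a_r(\xi)\cdot w_r=0\quad\text{for }r>q.
$$
For small $h>0$ and $\sigma\in\{0,1\}^n$, there are points
$$
u_\sigma=\xi+h\sum_r\sigma_rw_r+o(h)\qquad\text{with}\qquad a_q(u_\sigma)=a_q(\xi)+|\sigma|h, \tag{3.2}
$$
where $|\sigma|=\sum_r\sigma_r$. Indeed, at $\xi+h\sum_r\sigma_rw_r+\tau w_q$ the function $a_q$ equals $a_q(\xi)+|\sigma|h+\tau+o(h)$, uniformly for $|\tau|\le h$. The intermediate value theorem gives a suitable $\tau=o(h)$.

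By differentiability at $\xi$, there is a function $\varepsilon(h)\to0$, common to all $2n$ choices of $(q,\xi)$, such that
$$
|a_r(u_\sigma)-a_r(u_{\sigma'})|\le\varepsilon(h)h \tag{3.3}
$$
whenever $r>q$ and $\sigma,\sigma'$ differ only in coordinate $r$.

*Step 4 (one modulus for all exponents).* Choose positive numbers $h_2>h_3>\cdots$ such that $h_j\le2^{-j^2}$, $h_{j+1}\le h_j^2$, and $\varepsilon(h)\le2^{-j^2}$ for $h\le h_j$. Let $\Omega$ be the continuous function that equals $\sqrt h$ for $h\ge h_2$ and is proportional to $h^{1/j}$ on $[h_{j+1},h_j]$. Put $\Omega(0)=0$. Then:

- **(a)** $\Omega$ is increasing, $\Omega(h)/\sqrt h$ is nonincreasing, and $\Omega(h)\to0$ as $h\to0$.
- **(b)** $h^\beta=O(\Omega(h))$ as $h\to0$, for every $\beta>0$.
- **(c)** $\Omega(\varepsilon(h)h)/\Omega(h)\to0$ as $h\to0$.
- **(d)** $\Omega(h_j^{3/2})/\Omega(h_j)=h_j^{1/(2j)}\le2^{-j/2}$.

For (c), let $h\in[h_{j+1},h_j]$. Then $2^{-j^2}h\ge h_{j+2}$, so the ratio is at most $2^{-j^2/(j+1)}$. The other properties follow directly from the definition.

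Let $[F]=\sup|F(p)-F(p')|/\Omega(|p-p'|)$, and let $C^\Omega$ be the Banach space with norm $\|F\|_\infty+[F]$. By (a), $\Omega(Lh)\le\sqrt L\,\Omega(h)$ for $L\ge1$. Thus
$$
S:\prod_{q=1}^nC^\Omega(K_q)\to C^\Omega(Y),\qquad Sg=P\Big(\sum_qg_q\circ y_q^G\Big)
$$
is a bounded operator. Write $[g]=\max_q[g_q]$ and $\|g\|_\infty=\max_q\|g_q\|_\infty$.

*Step 5 (the range of $S$ is closed).* We claim that
$$
[g]\le C\big([Sg]+\|g\|_\infty\big). \tag{3.4}
$$
Constants below are independent of $g$ and $h$. Let $F=\sum_rg_r\circ y_r^G$, and fix $q$, $\xi$ and a small $h$ as in Step 3. The set
$$
J=\{t\in a_q(\xi)+b_q(Z):\ t+nh\in K_q\}
$$
is an interval of length at least $\theta$. For $t\in J$, choose $z$ with $t=a_q(\xi)+b_q(z)$. All points $(u_\sigma,z)$ lie in $Y$: the condition on feature $q$ follows from (3.2), and those on the other features follow from (3.1) once $h$ is small.

For a function $H$ on $Y$, put $\mathcal D_zH=\sum_\sigma(-1)^{n-|\sigma|}H(u_\sigma,z)$. Write $\Delta_hg(t)=g(t+h)-g(t)$. By (3.2),
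$$
\mathcal D_z(g_q\circ y_q^G)=\Delta_h^ng_q(t).
$$
For $r\ne q$, pair the indices $\sigma$ that differ only in coordinate $r$. Using (3.3) when $r>q$, we get
$$
|\mathcal D_z(g_r\circ y_r^G)|\le
\begin{cases}C[g_r]\,\Omega(h),&r<q,\\ C[g_r]\,\Omega(\varepsilon(h)h),&r>q.\end{cases}
$$
The signs in $\mathcal D_z$ sum to zero, so $\mathcal D_zF-\mathcal D_{z_0}F=\mathcal D_z(Sg)$. This has absolute value at most $C[Sg]\Omega(h)$. Consequently, for every $t\in J$,
$$
|\Delta_h^ng_q(t)-\mathcal D_{z_0}F|\le A:=C\Big([Sg]+\sum_{r<q}[g_r]\Big)\Omega(h)+C[g]\,\Omega(\varepsilon(h)h).
$$

The number $\mathcal D_{z_0}F$ does not depend on $t$. The integral of $\Delta_h^ng_q$ over $J$ is a difference of two integrals of $\Delta_h^{n-1}g_q$ over intervals of length $h$, so its absolute value is at most $2^nh\|g\|_\infty$. Averaging over $J$ therefore bounds $|\mathcal D_{z_0}F|$ by $A+Ch\|g\|_\infty$. Hence
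$$
|\Delta_h^ng_q(t)|\le2A+Ch\|g\|_\infty.
$$
The two choices of $\xi$ together cover every $t$ with $t,t+nh\in K_q$.

Fix $\eta>0$. For small $h$, use (c). For all other $h$, use $|\Delta_h^ng_q|\le2^n\|g\|_\infty$. This gives, for all admissible $t$ and $h$,
$$
|\Delta_h^ng_q(t)|\le\Big(C\Big([Sg]+\sum_{r<q}[g_r]+\eta[g]\Big)+C_\eta\|g\|_\infty\Big)\Omega(h),
$$
with $C$ independent of $\eta$. By (a), $h\int_h^\infty\Omega(t)t^{-2}\,dt\le2\Omega(h)$. Marchaud's inequality (Lemma A.1) now yields
$$
[g_q]\le C\Big([Sg]+\sum_{r<q}[g_r]+\eta[g]\Big)+C_\eta\|g\|_\infty .
$$
Induction on $q$ gives $[g]\le C'([Sg]+\eta[g])+C'_\eta\|g\|_\infty$, with $C'$ independent of $\eta$. Taking $\eta=1/(2C')$ proves (3.4).

The inclusion $C^\Omega(K_q)\subset C(K_q)$ is compact by the Arzelà–Ascoli theorem. By Lemma A.2, the range of $S$ is closed, and every element of the range has a preimage of comparable norm.

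*Step 6 (the range misses a monomial).* Suppose that $Pf$ lies in the range of $S$ for every monomial $f$. Smooth functions are $C^1$ limits of polynomials, and $C^1$ convergence in $x$ implies convergence in $C^\Omega(Y)$. So $Pf$ lies in the range for every smooth $f$.

In the $x$ coordinates, fix a cube inside $U\times Z_0$ that avoids $\{u=u_0\}$ and $\{z=z_0\}$. Functions supported in it satisfy $Pf=f$. For $h=h_j$ with $j$ large, place $\lceil ch^{-2}\rceil$ smooth bumps with disjoint supports in this cube, each of height $\Omega(h)$ and Lipschitz constant $O(\Omega(h)/h)$. This is possible for a fixed $c>0$ because $|G|\ge2$.

By (a), all subset sums of these bumps have uniformly bounded $C^\Omega$ norm. Each therefore equals $Sg$ for some $g$ with $[g]+\|g\|_\infty\le C$.

Record the values of each $g_q$ on a grid of mesh $h^{3/2}$ in $K_q$, rounded to multiples of $\Omega(h^{3/2})\ge h^{3/4}$. There are $\exp\big(O(h^{-3/2}\log(1/h))\big)$ possible records and at least $2^{ch^{-2}}$ subset sums. For large $j$, two distinct subset sums $Sg,Sg'$ have the same record. Then
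$$
\Omega(h)=\|Sg-Sg'\|_\infty\le4n\|g-g'\|_\infty\le C\,\Omega(h^{3/2}),
$$
which contradicts (d).

*Step 7 (the functional).* By the Hahn–Banach theorem, some bounded functional $\ell$ on $C^\Omega(Y)$ vanishes on the range of $S$ but not on $Pf$ for some monomial $f$. Put $\mu(F)=\ell(P(F|_Y))$.

By (b), $\mu$ is bounded in every Hölder norm and annihilates $g\circ y_q^G$ for every Hölder $g$ and every $q$ in the reduction. The same holds for their twins, after an affine change in the argument of $g$. The remaining features of $Q$ depend on $u$ alone or on $z$ alone, and are annihilated by $P$. ∎

**Remark 3.1 (Consistency with Kolmogorov's theorem).** Step 5 uses that increments over distance $o(h)$ are negligible against the modulus at distance $h$. This can fail for a logarithmic modulus. For a Kolmogorov system, $\mu$ is necessarily unbounded in the uniform norm.

**Remark 3.2 (A family that is not separable).** Consider four features $v_\sigma(s_1)+w_\tau(s_1)+b(s_2,\dots,s_d)$, with $\sigma,\tau\in\{0,1\}$. Suppose that at every regular point either $v_0'=v_1'$ or $w_0'=w_1'$. Then every feature has a partner with the same gradient, although no two need be twins. The next section uses the bound on the width to exclude or avoid such configurations.

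## 4 Width Lower Bounds

We first record a criterion for (S1).

**Lemma 4.1 (Independent gradients).** *Suppose that $a_q,a_r$ are nonconstant, that $q,r$ are not twins on $T$, and that there are at least two $i\in T$ for which $\psi_{q,i}$ or $\psi_{r,i}$ is nonconstant. Then (S1) holds for $q,r$.*

*Proof.* Fix an open box. Let $A_i\subset\mathbb R^2$ be the set of nonzero vectors $(\psi'_{q,i},\psi'_{r,i})$ at regular points of its $i$-th side. By (R), at least two of the $A_i$ are nonempty. If two vectors from different $A_i$ are independent, they give a nonzero $2\times2$ minor of the two gradients at a regular point.

Otherwise all the vectors lie on one line. A nontrivial combination of $a_q$ and $a_r$ is then constant on the box, and by (R) on $I_T$. This makes one of them constant or makes $q,r$ twins on $T$. ∎

### 4.1 Kolmogorov's Width

Say that a feature $q$ *moves* at $s_i$ if $\psi'_{q,i}(s_i)\ne0$. In a Kolmogorov system, very few features can move together.

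**Lemma 4.2 (Eliminating one variable).** *Consider a Kolmogorov system with $d\ge3$, a variable $i$, and a set $E\subset I_i$ of positive measure. Let $B$ be a set of features, each of which either moves throughout $E$ or is constant in variable $i$. Then the features outside $B$ form at least $2d-1$ classes of twins on $V=[d]\setminus\{i\}$. In particular, $|B|\le2$.*

*Proof.* Suppose there are at most $2d-2$ classes. Take one representative of each, and pad the list with constant functions to length $2d-2$. By Lemma A.3, these functions do not represent all continuous functions on any box in $I_V$. By Lemma A.4, there are signed measures $\nu_k$ of norm one, supported on boxes shrinking to a point, such that
$$
\|(y_r^V)_\#\nu_k\|\to0\quad(r\notin B),\qquad \nu_k(I_V)\to0.
$$
Let $\rho$ be an absolutely continuous signed measure on $E$ with norm one and total mass zero. For every feature,
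$$
(y_q)_\#(\rho\otimes\nu_k)=\big((\psi_{q,i})_\#\rho\big)*\big((y_q^V)_\#\nu_k\big).
$$
The norm of this measure tends to zero if $q\notin B$. It equals zero if $\psi_{q,i}$ is constant.

If $q$ moves throughout $E$, then $(\psi_{q,i})_\#\rho$ has a density $p\in L^1(\mathbb R)$, by the area formula for Lipschitz functions. The norm is then at most
$$
|\nu_k(I_V)|+\sup_{|t|\le\delta_k}\|p(\cdot-t)-p\|_{L^1},
$$
where $\delta_k\to0$ is the oscillation of $y_q^V$ on the support of $\nu_k$. This also tends to zero.

Since $\|\rho\otimes\nu_k\|=1$, Lemma A.4 shows that some continuous function on $I_{[d]}$ is not represented. Neither is any continuous extension of it to the whole cube, a contradiction. ∎

**Theorem 4.1 (Kolmogorov systems).** *Let $d\ge3$. Every Kolmogorov system with continuous inner functions of bounded variation has an annihilator. In particular, some monomial has no Hölder outer functions, and all conclusions of Proposition 2.1 hold.*

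*Proof.* Each variable has a feature that is nonconstant in it. Lemma 4.2 therefore gives two facts about every variable:

- at most one feature is constant in it;
- at almost every point, at most two features move.

*Step 1 (choosing the variable $e$).* We claim that for $e=1$ or $e=2$, no two features are twins on $[d]\setminus\{e\}$. Otherwise, let $B_1$ and $B_2$ be twin pairs on $[d]\setminus\{1\}$ and $[d]\setminus\{2\}$ respectively.

The members of $B_1$ are twins in variable $2$. Neither is constant in it, since otherwise both would be. So they move together on a set of positive measure. By Lemma 4.2, the other $2d-1$ features contain no twins on $[d]\setminus\{2\}$. Thus $B_2$ meets $B_1$.

All members of $B_1\cup B_2$ are then twins in variable $3$, and move together on a set of positive measure. Hence $B_1=B_2$. The two proportionality factors agree, because variable $3$ determines both. The pair are therefore twins on $[d]$, and one of them can be dropped. This contradicts Lemma A.3.

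Fix such an $e$, and put $T=[d]\setminus\{e\}$. Since $|T|\ge2$ and at most one feature is constant in each variable, Lemma 4.1 gives (S1) for the reduction.

*Step 2 (isolation).* Fix an open box in $I_T$ and a feature $q$ of the reduction. We isolate $q$ in the whole reduction, which implies (S2). Coordinates not specified below are arbitrary regular values in the box.

By (R), choose $i\in T$ and a regular value $s_i$ at which $q$ moves together with at most one other feature $r$. Only $r$ can then have a gradient that is a nonzero multiple of $\nabla a_q$. If there is no such $r$, we are done. Otherwise, the only possible multiplier is $\lambda=\psi'_{r,i}(s_i)/\psi'_{q,i}(s_i)$.

If $\psi_{r,j}-\lambda\psi_{q,j}$ is nonconstant for some $j\in T\setminus\{i\}$, choose $s_j$ where its derivative is nonzero. This isolates $q$.

If not, take any $j\in T\setminus\{i\}$. Both $q$ and $r$ are nonconstant in variable $j$, so there is a value $s_j$ at which exactly these two move, with ratio $\lambda$. As they are not twins on $T$, the function $\psi_{r,i}-\lambda\psi_{q,i}$ is nonconstant. Choose $s_i$ anew where its derivative is nonzero. Again $q$ is isolated.

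Theorem 3.1 now applies. ∎

### 4.2 The Lorentz–Sprecher Form

For wider systems we no longer assume that all continuous functions are represented. We isolate a feature by repeated halving.

**Proposition 4.1 (Well-separated features).** *Let $|G|\ge2$, and suppose that any two features in $Q$ satisfy $D_G(q,r)=0$ or $D_G(q,r)>1+\log_2m$. Then $Q$ has an annihilator on $G$.*

*Proof.* Choose any $e\in G$ and let $T=G\setminus\{e\}$. Distinct features of the reduction satisfy $D_T(q,r)>\log_2m\ge1$. Lemma 4.1 gives (S1).

For (S2), fix a nonempty subfamily $R$ and an open box. Fix one variable of $T$ at a regular value where some member of $R$ moves. Let $v_q$ be the derivative of feature $q$ there, and start with the candidate set $\mathcal C=\{q\in R:v_q\ne0\}$.

Suppose that after $k$ rounds we have fixed $k+1$ variables and $2\le|\mathcal C|\le m2^{-k}$. Then $k+1\le\log_2m$. Take distinct $q,r\in\mathcal C$. There is an unfixed $i\in T$ for which $\psi_{r,i}/v_r-\psi_{q,i}/v_q$ is nonconstant. By (R), fix $s_i$ at a regular value in the box where its derivative is nonzero. Partition $\mathcal C$ according to the value of $\psi'_{p,i}(s_i)/v_p$. There are at least two nonempty parts, and we replace $\mathcal C$ by a smallest one.

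The process ends with $\mathcal C=\{q\}$. Fix the remaining variables at regular values. Any member of $R$ whose gradient is a nonzero multiple of $\nabla a_q$ would have been a candidate and survived every round. So $q$ is isolated in $R$, and Theorem 3.1 applies. ∎

**Theorem 4.2 (Exponential width in Lorentz–Sprecher form).** *Let $y_q(x)=\sum_i\lambda_i\psi_q(x_i)$, with each $\psi_q$ continuous and of bounded variation. If $1\le m<2^{d-1}$, then the features have an annihilator.*

*Proof.* If some $\lambda_i=0$, a difference in variable $i$ is an annihilator. Otherwise, all the $I_i$ can be chosen to correspond to the same interval of $x$ values. Then $D_{[d]}(q,r)\in\{0,d\}$ for all $q,r$. Since $d>1+\log_2m$, Proposition 4.1 applies. ∎

### 4.3 Arbitrary Features of Polynomial Width

General features need not be well separated. We show that a substantial fraction of them become so on a small random set of variables. The radius is chosen by ball growing, as in Awerbuch (1985).

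**Theorem 4.3 (Superpolynomial width is necessary).** *There is an absolute constant $d_0$ such that for $d\ge d_0$, every family of*
$$
m\le M:=\exp\!\left(\frac{(\ln d)^2}{40\ln\ln d}\right)
$$
*features with continuous inner functions of bounded variation has an annihilator.*

*Proof.* Set
$$
\Lambda=256\ln M,\qquad L=\Big\lfloor\frac{\ln d}{9\ln\ln d}\Big\rfloor,\qquad r_j=\sqrt d\,\Lambda^j .
$$
For large $d$ we have $2<\Lambda\le(\ln d)^3$, $r_L\le d^{5/6}\le d/2$, $M^{1/L}\le d^{1/4}$, and $M\ge d+1$.

We prove the following claim. If $Q$ is a nonempty set of features and $V$ is a set of at least $d/2$ variables, then some $Q'\subseteq Q$ with $|Q'|\ge|Q|/(2Ld^{1/4})$ has an annihilator on some $G\subseteq V$ with $|G|\le\sqrt d$.

*Step 1 (separated clusters).* Let $B(q,r)$ denote the closed ball in $Q$ for the pseudometric $D_V$. Ball sizes lie between $1$ and $M$. So for every $q$ there is $j\in\{0,\dots,L-1\}$ with
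$$
|B(q,r_{j+1})|\le d^{1/4}|B(q,r_j)|.
$$
One value of $j$ works for a set $A$ of at least $|Q|/L$ features. Choose a maximal set of *centers* in $A$ at pairwise distance greater than $r_{j+1}$. Their balls of radius $r_{j+1}$ cover $A$, and their balls of radius $r_j$ are disjoint. The union $Q_0$ of the smaller balls therefore has at least $|Q|/(Ld^{1/4})$ elements.

*Step 2 (sampling variables).* Include each variable of $V$ in $G$ independently with probability $1/(8r_j)$. A member of $Q_0$ fails to be a twin of its center on $G$ with probability at most $1/8$. By Markov's inequality, more than half of $Q_0$ fail with probability at most $1/4$. Likewise, $|G|>\sqrt d$ with probability at most $1/8$.

For distinct centers $q,r$ and $\lambda\ne0$, consider the set
$$
\{i\in V:\ \psi_{r,i}-\lambda\psi_{q,i}\text{ is nonconstant}\}.
$$
It has more than $r_{j+1}$ elements. For a fixed pair, it takes at most $d+1$ different values as $\lambda$ varies, because in each variable the combination is constant for no $\lambda$, one $\lambda$, or all $\lambda$. Together with $V$ itself, this gives at most $M^3$ sets.

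Each of these sets meets $G$ in at least $\Lambda/8$ elements in expectation. By the Chernoff bound, it meets $G$ in at most $\Lambda/16$ elements with probability at most $e^{-\Lambda/64}=M^{-4}$.

The total failure probability is at most $1/4+1/8+1/M<1$. Fix a successful $G$, and let $Q'$ consist of the members of $Q_0$ that are twins of their centers on $G$. Since $\Lambda/16>1+\log_2M$, Proposition 4.1 applies to $Q'$. This proves the claim.

*Step 3 (exhausting the features).* Apply the claim repeatedly, each time removing $Q'$ and $G$. No features remain after at most $2Ld^{1/4}\ln M+1$ rounds. These rounds use $O(d^{3/4}\ln^3d)$ variables, which is less than $d/2$ for large $d$. So the claim remains applicable throughout. Proposition 2.2 combines the resulting annihilators. ∎

**Limitations.**

- Theorem 4.1 does not cover $d=2$. The construction needs two variables for differences and a third to move through the ranges of the features.
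- Bounded variation is used to obtain points of differentiability. We prove nothing for continuous inner functions of unbounded variation.
- The inner functions are fixed before the target, as in Kolmogorov's theorem. The results do not apply to first layers fitted to the target, or to deeper networks.
- The monomial and the constant in (2.1) depend on the inner functions, and the proof gives no bound on the degree. The constant $d_0$ is very large.

**Future work.** It remains to extend the exponential bound of Theorem 4.2 to general features, and to determine the best modulus of continuity that the outer functions of smooth targets can have at width $2d+1$.

## Appendix A. Auxiliary Results Used in the Proofs

**Lemma A.1 (Marchaud's inequality; DeVore and Lorentz, 1993, Ch. 2, §8).** *For a continuous $g$ on a compact interval $K$, let $\omega_n(g,h)$ be the supremum of $|\Delta_\tau^ng(t)|$ over $0<\tau\le h$ and $t,t+n\tau\in K$. For $n\ge1$ and $0<h\le|K|$,*
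$$
\omega_1(g,h)\le C_{n,K}\,h\left(\int_h^{|K|}\frac{\omega_n(g,t)}{t^2}\,dt+\|g\|_\infty\right).
$$

**Lemma A.2 (Closed range; Peetre, 1961).** *Let $S:X\to X_1$ be a bounded operator and $\iota:X\to X_2$ a compact operator between Banach spaces. If $\|g\|\le C(\|Sg\|+\|\iota g\|)$ for all $g\in X$, then $S$ has closed range. By the open mapping theorem, there is then $C'$ such that every $f$ in the range equals $Sg$ for some $g$ with $\|g\|\le C'\|f\|$.*

**Lemma A.3 (Minimal number of terms; Sternfeld, 1985).** *Let $y_1,\dots,y_N$ be continuous real functions on a compact metric space of topological dimension $k\ge2$. If every continuous function on that space equals $\sum_qg_q\circ y_q$ for some continuous $g_q$, then $N\ge2k+1$.*

**Lemma A.4 (Duality; see Sternfeld, 1985).** *Let $y_1,\dots,y_N$ be continuous real functions on a compact metric space. Every continuous function on that space equals $\sum_qg_q\circ y_q$ for some continuous $g_q$ if and only if there is $c>0$ such that*
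$$
\sum_q\|(y_q)_\#\nu\|\ge c\|\nu\|
$$
*for every finite signed Borel measure $\nu$. Here $(y_q)_\#\nu$ is the image measure and $\|\cdot\|$ is the total variation norm.*
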